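# The Exact Integrality Gap of Capacitated Facility Location for Capacity Blowup at Most Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the natural LP relaxation of metric facility location with hard non-uniform capacities, when the rounded solution may exceed each capacity by a factor $\rho>1$. Abrams, Meyerson, Munagala and Plotkin showed that the integrality gap is bounded for every fixed $\rho$. We prove that it is exactly $\rho/(\rho-1)$ for every $1<\rho\le 2$, and that a deterministic polynomial-time rounding attains this ratio. In particular, doubled capacities suffice for a solution costing at most twice the LP value. The results hold for splittable demands, and for unsplit unit demands if the enlarged capacities are rounded up to integers.

## 1 Introduction

In capacitated facility location, demand points in a metric space must be served by facilities, each with an opening cost and a limit on the demand it can handle. We seek to minimize the opening costs plus the total distance the demand travels. The capacities are *hard*: no facility can be opened twice.

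The natural linear relaxation of this problem has an unbounded integrality gap [15]. Abrams, Meyerson, Munagala and Plotkin [1] showed that the gap becomes a constant once the integer solution may exceed the capacities by a constant factor $\rho>1$, called the *blowup*. We ask what that constant is.

**Our Results:** Let a fractional solution have facility cost $F^*$ and service cost $D^*$. A solution with blowup $\rho$ sends at most $\rho U_i$ demand to a facility of capacity $U_i$, or at most $\lceil\rho U_i\rceil$ if the unit demands may not be split.

1. For every $\rho>1$ there is a solution with blowup $\rho$ and cost at most
$$\frac{\rho}{\rho-1}\,F^*+\max(2,\rho)\,D^*.$$
For rational $\rho$ we find it in deterministic polynomial time (Theorem 2.8).
2. The coefficient of $F^*$ is optimal for every $\rho>1$. Hence **the integrality gap with blowup $1+\epsilon$ is exactly $1+1/\epsilon$ for every $0<\epsilon\le1$** (Theorem 3.2).

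For $\rho>2$ we show that the gap is at most 2, but we do not determine it. We do not treat the lower bounds on facility loads that are also considered in [1].

**Previous Results:** The main theorem of [1] gives cost ratio 8.8 with blowup 5.28. We obtain ratio 2 with blowup 2, and ratio 8.8 already with blowup 1.13. For blowup $1+\epsilon$, optimizing the trade-off in [1, Theorem 2.7] gives ratio $(4+2\sqrt2+o(1))/\epsilon$. For uniform capacities, Grover, Gupta, Khuller and Pancholi [7] also round the natural LP with blowup $1+\epsilon$. We know of no earlier work determining the gap for any $\rho>1$.

Without blowup, the first constant ratio is due to Pál, Tardos and Wexler [14]. The best published ratio is $5+\epsilon$, by the local search of Bansal, Garg and Gupta [4]; see [6] for a recent account. An, Singh and Svensson [3] gave a stronger relaxation with constant gap, and Kao [11] bounded that gap by 9.0927. These guarantees are not relative to the natural LP. At the price of the blowup, our ratio is below all of them once $\rho>5/4$.

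**Our Techniques:** After scaling the fractional openings by $\rho/(\rho-1)$, each demand point can afford to lose one unit of the fractional facility mass serving it. We round in phases and lose no more than this. As in [1], a phase opens a facility and lets it absorb parts of its neighbors. As in [11], the absorption is proportional and passes through shared demand points. From the uncapacitated rounding of Byrka et al. [5] we take the idea of averaging over the choice of facility so that opening costs are preserved, while tracking service costs with a potential function.

Our contribution is a choice of absorption rates that preserves opening costs exactly while bounding the load in every outcome, together with a potential suited to hard capacities. Part of each capacity is reserved for letting demand switch to closer facilities opened later, a step familiar from the greedy algorithm of [10]. The potential anticipates these switches. This halves the charge for every detour, and lets the exact bound extend to $\rho=2$.

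**Related Problems:** If a facility may be opened repeatedly, the natural LP has gap 2 [13]. With hard capacities and equal opening costs, its gap is constant without any blowup [12, 11]. Uncapacitated facility location is hard to approximate below about 1.463 [8], and recent work attains this threshold [9].

## 2 Rounding with Non-uniform Capacities

We have facilities $I$ and unit demand points $J$ in a metric $d$, where points may be co-located. Facility $i$ has opening cost $c_i\ge0$ and integer capacity $U_i$.

### 2.1 Integer Program Formulation

The natural program has variables $y_i$ for opening $i$ and $f_{ij}$ for assigning $j$ to $i$. Its relaxation is:

$$\text{Minimize}\quad\sum_{i}c_iy_i+\sum_{i,j}f_{ij}\,d(i,j)$$

$$\sum_i f_{ij}=1\quad\forall j,\qquad \sum_jf_{ij}\le U_iy_i\quad\forall i,\qquad 0\le f_{ij}\le y_i\le1\quad\forall i,j.$$

Fix a feasible solution $(f^*,y^*)$, and let $F^*$ and $D^*$ be the two terms of its objective.

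A *solution with blowup $\rho$* is a set $S\subseteq I$ with a fractional assignment of all demand to $S$, in which each $i\in S$ receives at most $\rho U_i$. By integrality of minimum-cost flows, it yields an unsplit assignment of no greater cost with loads at most $\lceil\rho U_i\rceil$.

Most of the work concerns an auxiliary problem. An *auxiliary instance* consists of facilities $K\subseteq I$, openings $y_i^0\in[0,1)$, coefficients $q_{ij}\in[0,1]$ and weights $w^0_j\ge0$, such that
$$m^0_j:=\sum_{i\in K}q_{ij}y^0_i\in(1,2]\qquad\text{whenever }w^0_j>0.$$
Point $j$ requires $r_j=w^0_j(m^0_j-1)$ units of service. We round such instances in Sections 2.2 and 2.3, and return to $(f^*,y^*)$ in Section 2.4.

### 2.2 Rounding the Fractional Solution

We maintain openings $y$, weights $w$, a set $S$ of open facilities, and amounts $z_{ij}\ge 0$ of the demand of $j$ *placed* at $i\in S$. Initially $y=y^0$, $w=w^0$, $S=\emptyset$ and $z=0$. The $q_{ij}$ never change. Write
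$$R=\{k\in K:y_k>0\},\qquad x_{kj}=q_{kj}y_k,\qquad m_j=\sum_kx_{kj},\qquad L_k=\sum_jw_jx_{kj}.$$
Call $j$ *active* if $w_j>0$. We will maintain
$$1<m_j\le2\ \text{ for active }j,\qquad\quad\sum_iz_{ij}+w_j(m_j-1)=r_j\ \text{ for all }j.\tag{1}$$

**The potential.** Define
$$a_j(s)=\sum_{k:\,d(k,j)\le s}x_{kj},\qquad V_j(\ell)=\int_0^\ell\frac{ds}{1+a_j(s)},\qquad G(m)=\frac54-\frac1{2m}.$$
Thus $V_j(\ell)$ is the distance $\ell$, discounted for the prospect that a closer facility will open. For $1\le m\le2$ we have $\frac34\le G(m)\le1$. We also have $G(m)\ge m-1$, since the difference is $(4m-1)(2-m)/(4m)$. The potential is $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=\sum_{i\in S}c_i+\sum_{k}c_ky_k,\qquad\Phi_2=\sum_{i,j}z_{ij}V_j(d(i,j)),\qquad\Phi_3=\sum_{j\text{ active}}w_jG(m_j)\sum_kx_{kj}\,d(k,j).$$

**The rates.** Suppose $L_k>0$ for every $k\in R$. For $i,k\in R$, set
$$g_{ik}=\sum_{j\text{ active}}\frac{w_jx_{ij}x_{kj}}{m_j},\qquad\sigma_k=\frac{g_{kk}}{L_k},\qquad t_k=\frac{1-y_k}{1-\sigma_k},\qquad p_k=\frac{y_k}{t_k}.$$
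The matrix $g$ is symmetric and $\sum_ig_{ik}=L_k$. Since $x_{ij}/m_j\le y_i$ for active $j$, we have $g_{ik}\le y_iL_k$. In particular $\sigma_k\le y_k<1$, so $0<t_k\le1$ and $p_k\ge y_k$.

When $i$ opens, it absorbs a fraction $\delta_{ik}$ of facility $k$, where
$$\delta_{ii}=1,\qquad\delta_{ik}=\frac{g_{ik}}{p_iL_k}\in[0,1]\quad(k\ne i).$$
For active $j$, put
$$h_{ij}=t_iq_{ij},\qquad\Delta_{ij}=\sum_k\delta_{ik}x_{kj},\qquad m'_{ij}=m_j-\Delta_{ij},\qquad\kappa_{ij}=\begin{cases}1&\text{if }m'_{ij}\ge1,\\[2pt] (m_j-1)/\Delta_{ij}&\text{otherwise.}\end{cases}$$
Note that $0\le h_{ij}\le q_{ij}$, that $p_ih_{ij}=x_{ij}$, and that $\kappa_{ij}\Delta_{ij}=\min(\Delta_{ij},m_j-1)$.

To *open* $i$ means to add it to $S$ and then, for every $j$ and every $k\in S$ with $d(k,j)>d(i,j)$, to move a fraction $q_{ij}$ of $z_{kj}$ to $z_{ij}$. We repeat Algorithm 1 until $R$ is empty. Its formulas all use the values at the start of the phase.

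---

**Algorithm 1** A Single Phase

1. If some $k\in R$ has $L_k=0$, pick one such $k$ and form two outcomes. In the first, of weight $y_k$, open $k$. In the second, of weight $1-y_k$, leave it closed. In both, set $y_k\leftarrow0$.
2. Otherwise, form one outcome of weight $p_i$ for each $i\in R$:
   - (a) Open $i$.
   - (b) For each active $j$, place $h_{ij}w_j(m_j-1)$ units at $i$. We call this demand *direct*.
   - (c) For each active $j$, place a further $(1-h_{ij})w_j\kappa_{ij}\Delta_{ij}$ units at $i$. We call this demand *shifted*.
   - (d) For each active $j$, set $w_j\leftarrow(1-h_{ij})w_j$ if $m'_{ij}>1$, and $w_j\leftarrow0$ otherwise.
   - (e) Set $y_k\leftarrow(1-\delta_{ik})y_k$ for all $k\in R$.
3. Move to the outcome with the smallest $\Phi$.

---

Each phase removes a facility from $R$, and neither $y$ nor $w$ ever increases. The weights of the outcomes serve only in the analysis.

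### 2.3 Analysis

We first check that every outcome is feasible. We then show that the weighted average of $\Phi$ over the outcomes is at most its current value.

**Lemma 2.1.** *In Step 2, for all $i,k\in R$,*
$$\sum_{i'\ne k}p_{i'}\delta_{i'k}\le1,\qquad\sum_{i'}p_{i'}\delta_{i'k}=\frac1{t_k}\ge1,\qquad\sum_{k'}\delta_{ik'}L_{k'}=\sum_jw_jq_{ij}.$$

*Proof.* The first sum is $(L_k-g_{kk})/L_k=1-\sigma_k$. This equals $(1-y_k)/t_k$, and adding $p_k=y_k/t_k$ gives the second claim. By symmetry of $g$, the third sum is
$$L_i+\frac{(1-\sigma_i)L_i}{p_i}=L_i+\frac{(1-y_i)L_i}{y_i}=\frac{L_i}{y_i}=\sum_jw_jq_{ij}.\qquad\square$$

**Lemma 2.2.** *Every outcome preserves (1). No facility $i$ ever holds more than $\sum_jw^0_jm^0_jq_{ij}$ demand.*

*Proof.* Opening a facility preserves each $\sum_iz_{ij}$. In Step 1, every active $j$ has $x_{kj}=0$, so $m_j$ is unchanged. In Step 2, the demand of an active $j$ that remains unplaced is $(1-h_{ij})w_j\max(m'_{ij}-1,0)$, which agrees with (d). This proves (1).

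A facility $i$ gains demand only in the phase that opens it. The demand of $j$ that is moved to $i$ or placed there directly is at most
$$q_{ij}\Big(\sum_kz_{kj}+w_j(m_j-1)\Big)=q_{ij}r_j.$$
By Lemma 2.1, the shifted demand totals at most
$$\sum_{j\text{ active}}w_j\Delta_{ij}=\sum_k\delta_{ik}L_k\le\sum_jw^0_jq_{ij}.$$
Finally, $r_j+w^0_j=w^0_jm^0_j$. $\square$

The *drift* of a quantity is the sum, over the outcomes of a phase, of the outcome's weight times the change in that quantity. Primes denote values after an outcome. Given a point $j$ and a radius $s$, call $k$ *near* if $d(k,j)\le s$ and *far* otherwise.

**Lemma 2.3.** *The drift of $\Phi_1$ is zero. The part of $\Phi_2$ due to demand placed before the phase has drift at most zero.*

*Proof.* For each $k\in R$, the total weight of the outcomes opening $k$ equals the drift of $-y_k$. This is immediate in Step 1. In Step 2 both equal $y_k/t_k$, by Lemma 2.1. The first claim follows.

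Let $Z_j(s)$ be the amount of previously placed demand of $j$ that is at far facilities. The part of $\Phi_2$ in question is $\sum_j\int_0^\infty Z_j(s)/(1+a_j(s))\,ds$. Fix $j$ and $s$, and write $a=a_j(s)$. For a given outcome, let $q=q_{ij}$ if it opens a near facility $i$, and $q=0$ otherwise. Then $Z'_j(s)=(1-q)Z_j(s)$. Moreover,
$$\frac{1-q}{1+a'}-\frac1{1+a}\le\frac{a-a'-q}{1+a},$$
because clearing denominators leaves $0\le(a-a')(a'+q)$. By the first paragraph, $a-a'$ and $q$ have the same weighted sum over the outcomes. So the right side has weighted sum zero. $\square$

It remains to pay for newly placed demand. We view the shifted demand of $j$ in outcome $i$ as made of pieces
$$v_{ikj}=(1-h_{ij})\,w_j\,\kappa_{ij}\,\delta_{ik}\,x_{kj},\qquad k\in R.$$
Such a piece travels from $j$ to $k$ and then makes a *detour* from $k$ to $i$. Let $\tau_{kj}=\sum_ip_i\delta_{ik}h_{ij}\ge0$. In the next lemma and its proof, sums over demand points range over the active ones.

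**Lemma 2.4.** *In Step 2 we have $\kappa_{ij}/(1+m'_{ij})\le\frac12$, and*
$$\sum_ip_i\sum_j\sum_{k\ne i}\frac{v_{ikj}\,d(i,k)}{1+m'_{ij}}\ \le\ \sum_jw_j\sum_kx_{kj}\,d(k,j)\Big(1-\frac{\tau_{kj}}{2m_j}\Big).$$

*Proof.* Drop the indices in the first claim. It is clear if $m'\ge1$. On $0\le m'\le1$, the concave function $(m-m')(1+m')$ has endpoint values $m$ and $2(m-1)$. Both are at least $2(m-1)$, as $m\le2$. This proves the first claim.

Let $\eta_{ik}=\frac1{L_k}\sum_lw_lx_{kl}h_{il}\in[0,1]$. Since $p_i\delta_{ik}=g_{ik}/L_k$ for $i\neq k$, the left side of the second claim is at most $\frac12\sum_{i\ne k}g_{ik}(1-\eta_{ik})d(i,k)$, summed over ordered pairs. Expanding $g_{ik}$ and using the triangle inequality bounds this by
$$\frac12\sum_jw_j\sum_{i\ne k}\frac{x_{ij}x_{kj}}{m_j}(1-\eta_{ik})\big(d(i,j)+d(k,j)\big).$$
The terms with $d(i,j)$ total at most $\frac12\sum_jw_j\sum_ix_{ij}d(i,j)$.

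For the other terms, observe that $x_{ij}h_{il}=h_{ij}x_{il}$. As $m_l\ge1$ for active $l$, for $i\ne k$ we get
$$x_{ij}\eta_{ik}=\frac{h_{ij}}{L_k}\sum_lw_lx_{kl}x_{il}\ \ge\ \frac{h_{ij}\,g_{ik}}{L_k}=p_i\delta_{ik}h_{ij}.$$
Also $x_{kj}=p_k\delta_{kk}h_{kj}$. Hence $\sum_{i:\,i\ne k}x_{ij}(1-\eta_{ik})\le m_j-\tau_{kj}$. The terms with $d(k,j)$ therefore total at most $\frac12\sum_jw_j\sum_kx_{kj}d(k,j)(1-\tau_{kj}/m_j)$. Adding the two bounds proves the lemma. $\square$

The next inequality handles one demand point, one radius and one outcome. Here $a$ and $b$ will be the near and far mass, and $e$ the near mass absorbed from facilities other than the one opened.

**Lemma 2.5.** *Let $0\le a'\le a$, $0\le b'\le b$ and $0\le e\le a-a'$. Put $m=a+b$ and $m'=a'+b'$, and suppose $1<m\le2$. Let $\kappa=1$ if $m'\ge1$, and $\kappa=(m-1)/(m-m')$ otherwise. Let $G'=G(m')$ if $m'>1$, and $G'=0$ otherwise. With $H=\frac1{(1+a')(1+m')}$,*
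$$E:=\kappa\Big(\frac{b-b'}{1+a'}+e\,b'H\Big)+G'b'-G(m)\,b\ \le\ \frac{(m-1)\,b}{4}\cdot\frac ea-\frac{b-b'}4,$$
*where $e/a$ is read as $0$ if $a=0$.*

*Proof.* **Case $m'<1$.** We have $\frac1{1+a'}=\frac1{1+m'}+b'H$ and $(b-b')+e\le m-m'$. As in Lemma 2.4, $\kappa/(1+m')\le\frac12$. So the first term of $E$ is at most $\frac12(b-b')+(m-1)b'$. Using $G(m)\ge\frac34$ and $G(m)\ge m-1$,
$$E\le\Big(\frac12-G(m)\Big)(b-b')+\big(m-1-G(m)\big)b'\le-\frac{b-b'}4.$$

**Case $m'\ge1$.** Now $G'\le G(m')=G(m)-\frac{m-m'}{2mm'}$. Since $m-m'\ge(b-b')+e$,
$$E\le(b-b')\,\alpha+e\,b'\beta,\qquad\text{where}\quad\alpha=\frac1{1+a'}-G(m)-\frac{b'}{2mm'},\quad\beta=H-\frac1{2mm'}.$$
Substituting $b'=m'-a'$ and using $1+a'\le2mm'$ gives
$$\alpha=-\frac14-a'\Big(\frac1{1+a'}-\frac1{2mm'}\Big)\le-\frac14.$$

As $b'\le b$, it suffices to show that $a\beta\le(m-1)/4$. We may assume $\beta>0$. We have
$$(m+m'-1)(1+m')-2mm'=(m'-1)(m'+1-m)\ge0,$$
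and therefore
$$\beta\le\frac1{1+m'}\Big(\frac1{1+a'}-\frac1{m+m'-1}\Big)=\frac{m+m'-2-a'}{(1+m')(1+a')(m+m'-1)}\le\frac{m+m'-2-a'}{2m}.$$
Also $a\le a'+m-m'$. The nonnegative numbers $a'+m-m'$ and $m+m'-2-a'$ sum to $2(m-1)$, so their product is at most $(m-1)^2$. Thus $a\beta\le(m-1)^2/(2m)\le(m-1)/4$. $\square$

**Lemma 2.6.** *No phase increases $\Phi$.*

*Proof.* It suffices to show that the drift of $\Phi$ is at most zero. Step 1 places no new demand and leaves $\Phi_3$ unchanged, so Lemma 2.3 settles it. In Step 2, by the same lemma, we need only bound the drift of $\Phi_3$ plus the weighted contribution of the new demand to $\Phi_2$.

Consider outcome $i$ and an active $j$. Write $a'(s)=a'_j(s)$, $m'=m'_{ij}$ and $b'(s)=m'-a'(s)$. Each new unit at $i$ contributes $V'_j(d(i,j))$. For direct demand we bound this by $d(i,j)$. For the piece $v_{iij}$ we use the definition of $V'_j$. For a piece $v_{ikj}$ with $k\ne i$ we use
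$$V'_j(d(i,j))\le\int_0^{d(k,j)}\frac{ds}{1+a'(s)}+\int_{d(k,j)}^\infty\frac{b'(s)\,ds}{(1+a'(s))(1+m')}+\frac{d(i,k)}{1+m'}.\tag{2}$$
This follows from $d(i,j)\le d(k,j)+d(i,k)$, by writing $\frac1{1+a'}=\frac1{1+m'}+\frac{b'}{(1+a')(1+m')}$ for $s\ge d(k,j)$. The last terms of (2), summed over all pieces and outcomes, are bounded by Lemma 2.4.

Now write each distance $d(k,j)$ as $\int_0^\infty\mathbf 1[k\text{ is far}]\,ds$. The quantity to be bounded is then at most $\sum_{j\text{ active}}w_j\int_0^\infty Q_j(s)\,ds$, where $Q_j(s)$ is as follows. Fix $j$ and $s$ and drop them from the notation. Let $a$ and $b=m-a$ be the near and far mass, and let $a'_i,b'_i$ be their values after outcome $i$. Put
$$T=\sum_{k\text{ far}}x_k\tau_k,\qquad e_i=\sum_{k\text{ near},\ k\ne i}\delta_{ik}x_k\ \le\ a-a'_i.$$
Let $H_i,G'_i,E_i$ be the corresponding quantities of Lemma 2.5. Then $Q$ is the sum of four terms:

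- Direct demand gives $\sum_{i\text{ far}}p_ih_i(m-1)=(m-1)b$.
- Detours give $b-T/(2m)$, by Lemma 2.4.
- The rest of the cost of shifted demand gives $\sum_ip_i(1-h_i)\kappa_i\big(\frac{b-b'_i}{1+a'_i}+e_ib'_iH_i\big)$.
- The change in $\Phi_3$ gives $\sum_ip_i\big((1-h_i)G'_ib'_i-G(m)b\big)$.

Since $\sum_ip_ih_i=m$, these add up to
$$Q=mb-\frac T{2m}-mG(m)\,b+\sum_ip_i(1-h_i)E_i.$$
By Lemma 2.1,
$$\sum_ip_i(1-h_i)e_i\le a,\qquad\sum_ip_i(1-h_i)(b-b'_i)=\sum_{k\text{ far}}x_k\Big(\frac1{t_k}-\tau_k\Big)\ge b-T.$$
Lemma 2.5 and the identity $mG(m)=\frac54m-\frac12$ now yield
$$Q\le mb-\frac T{2m}-\Big(\frac54m-\frac12\Big)b+\frac{(m-1)b}4-\frac{b-T}4=T\Big(\frac14-\frac1{2m}\Big)\le0.\qquad\square$$

**Theorem 2.7.** *On an auxiliary instance, the algorithm stops within $|K|$ phases. It places exactly $r_j$ units of each $j$ at open facilities, with at most $\sum_jw^0_jm^0_jq_{ij}$ units at facility $i$. The total cost is at most*
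$$\sum_{i\in K}c_iy^0_i+\sum_jw^0_j\sum_{i\in K}q_{ij}y^0_i\,d(i,j).$$

*Proof.* At the end $y=0$, so by (1) no point is active and all required demand is placed. Lemma 2.2 bounds the loads. Also $V_j(\ell)=\ell$ at the end, so the final potential is the cost of the solution. The initial potential is at most the stated bound, because $G\le1$. Apply Lemma 2.6. $\square$

### 2.4 Cost Versus Capacity Tradeoff

**Theorem 2.8.** *For every $\rho>1$ and every feasible $(f^*,y^*)$, there is a solution with blowup $\rho$ and cost at most*
$$\frac\rho{\rho-1}F^*+\max(2,\rho)\,D^*.$$
*If the instance, $(f^*,y^*)$ and $\rho$ are rational, it can be found in deterministic polynomial time.*

*Proof.* Let $\lambda=\rho/(\rho-1)$. Open every facility of $B=\{i:\lambda y^*_i\ge1\}$, at cost at most $\lambda\sum_{i\in B}c_iy^*_i$. Put
$$K=\{i:0<\lambda y^*_i<1\},\qquad y^0_i=\lambda y^*_i,\qquad M_j=\lambda\sum_{i\in K}f^*_{ij}\le\lambda.$$
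Send $\rho f^*_{ij}$ units of $j$ to each $i\in B$. This respects the enlarged capacities and multiplies the service cost at $B$ by $\rho$. It serves
$$\rho\,(1-M_j/\lambda)=1-(\rho-1)(M_j-1)$$
units of $j$. If $M_j\le1$, scale these amounts down to total one, and set $w^0_j=0$ and $q_{ij}=0$. Otherwise, set
$$\theta_j=\min\Big(1,\frac2{M_j}\Big),\qquad q_{ij}=\theta_j\frac{f^*_{ij}}{y^*_i},\qquad w^0_j=\frac{(\rho-1)(M_j-1)}{m^0_j-1},$$
where $m^0_j=\theta_jM_j=\min(M_j,2)$. This is an auxiliary instance in which $r_j$ is exactly the demand of $j$ still unserved.

We claim that whenever $M_j>1$,
$$w^0_j\,\theta_j\,m^0_j\le\rho\qquad\text{and}\qquad w^0_j\,\theta_j\,\lambda\le\max(2,\rho).\tag{3}$$
If $M_j\le2$, then $w^0_j\theta_j=\rho-1$, and both left sides are at most $(\rho-1)\lambda=\rho$. If $M_j>2$, then
$$w^0_j\theta_j=2(\rho-1)\Big(1-\frac1{M_j}\Big)\le2(\rho-1)\Big(1-\frac1\lambda\Big)=\frac2\lambda.$$
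This gives the second inequality. It also gives the first, since $4/\lambda\le\rho$ is equivalent to $(\rho-2)^2\ge0$.

Apply Theorem 2.7. By (3), the load of $i\in K$ is at most $\rho\sum_jf^*_{ij}/y^*_i\le\rho U_i$, and the cost is at most
$$\lambda\sum_{i\in K}c_iy^*_i+\max(2,\rho)\sum_{i\in K}\sum_jf^*_{ij}\,d(i,j).$$
Adding the cost at $B$ proves the bound.

**Running time.** Each $V_j$ is the integral of a step function, so a phase takes polynomially many arithmetic operations. To keep the numbers short, fix $\xi=2^{-P}$ and do the following after each phase:

- Round each $z_{ij}$ and each unplaced amount $u_j=w_j(m_j-1)$ down to a multiple of $\xi$.
- Round each $y_k$ up to a multiple of $\xi$, but not above its value before the phase.
- Using the new $m_j$, reset $w_j=u_j/(m_j-1)$ if $u_j>0$, and $w_j=0$ otherwise.

Then $y$ and $w$ still never increase from phase to phase, and active points still have $1<m_j\le2$. The equation in (1) becomes "$\le r_j$", which is all the load bound needs. Each rounding loses at most $\Lambda\xi$ demand and raises $\Phi$ by at most $\Lambda\xi$, for a number $\Lambda$ of polynomial bit length that does not depend on $P$. Indeed, $\Phi_2$ and the weights do not increase, while $\Phi_1$ and $G(m_j)\sum_kx_{kj}d(k,j)$ are Lipschitz in $y$ for $m_j\in[1,2]$.

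At the end, compute a minimum-cost assignment to $B\cup S$ with capacities $\rho U_i$. The maximum assignable demand is a multiple of the reciprocal of the denominator of $\rho$, and is at least $|J|-|I|\Lambda\xi$. It therefore equals $|J|$ for a suitable polynomial $P$. Completing our partial assignment along augmenting paths costs at most $|I|\max_{i,j}d(i,j)$ per unit. So the computed solution exceeds the claimed bound by at most $\Lambda'\xi$, with $\Lambda'$ of polynomial bit length. Its cost and the bound are both rationals of polynomial bit length, independently of $P$. Hence for a large enough polynomial $P$ there is no excess. $\square$

## 3 A Matching Lower Bound

Let $\Gamma(\rho)$ be the supremum, over instances with positive LP optimum, of the least cost of a solution with blowup $\rho$ divided by the LP optimum. To bound it from below, we adjust the number of demand points in the standard two-facility example (see [15] and [2, Appendix A]).

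**Lemma 3.1.** *For every $\rho>1$ we have $\Gamma(\rho)\ge\rho/(\rho-1)$. This holds even if all distances are zero and loads up to $\lceil\rho U_i\rceil$ are allowed.*

*Proof.* Put $n=\lceil\rho U\rceil+1$ demand points and two facilities at one location. The first facility has cost 0 and capacity $U$. The second has cost 1 and capacity $n$. Every solution must open the second, and so costs 1.

The LP has the feasible solution $y_1=1$, $f_{1j}=U/n$ and $y_2=f_{2j}=1-U/n$. Its cost $1-U/n$ tends to $1-1/\rho$ as $U$ grows. $\square$

Since $D^*=0$ here, the coefficient of $F^*$ in Theorem 2.8 cannot be lowered for any $\rho$, whatever coefficient is allowed on $D^*$.

**Theorem 3.2.** *For $1<\rho\le2$ we have $\Gamma(\rho)=\rho/(\rho-1)$. For $\rho>2$ we have $\rho/(\rho-1)\le\Gamma(\rho)\le2$. The same statements hold for unsplit unit demands with loads at most $\lceil\rho U_i\rceil$.*

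*Proof.* Lemma 3.1 gives the lower bounds. For $\rho\le2$ we have $\max(2,\rho)=2\le\rho/(\rho-1)$, so Theorem 2.8 gives the matching upper bound. For $\rho>2$, use the solution with blowup 2. The unsplit case follows from flow integrality, as in Section 2.1. $\square$

## 4 Conclusions

For blowup at most 2, no metric instance is worse for the natural LP than two facilities at a single point. The main open question is the value of $\Gamma(\rho)$ for $\rho>2$. Distances must eventually matter, at least for efficient rounding: once $\rho\ge3.2$, the ratio $\rho/(\rho-1)$ is below the hardness threshold for the uncapacitated problem [8]. It would also be interesting to find the exact trade-off when facilities have lower bounds as well as capacities, as in [1].
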